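\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=red,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\qbin}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}}
\DeclareMathOperator{\Alt}{Alt}
\DeclareMathOperator{\RT}{RT}
\DeclareMathOperator{\LP}{LP}
\DeclareMathOperator{\SDP}{SDP}
\allowdisplaybreaks

\title[Eigenvalue, LP and SDP bounds for alternating codes]{Eigenvalue, linear and semidefinite programming bounds for alternating rank-metric codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

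\begin{document}

\begin{abstract}
Abiad, Alfarano and Ravagnani proved that the Ratio-type eigenvalue bound for alternating rank-metric codes coincides with the bound of Delsarte and Goethals for minimum rank distance $4$, $6$ and $8$. We extend this in two directions. First, the Ratio-type bound equals Delsarte's linear programming bound, at every minimum distance, in every distance-regular graph with classical parameters $(D,b,\alpha,\beta)$ such that $b\ge1$, $\alpha\ge0$ and the intersection number $a_D$ is at least the second largest eigenvalue. This covers all alternating forms graphs. Second, for codes of $n\times n$ alternating matrices over $\F_q$ with minimum rank distance $2d$, the $(t+2)$-point bound of the block-diagonal semidefinite programming hierarchy is at least $\exp(-3(t+1)/q^{n-2d+1})$ times the Ratio-type bound. For fixed $q$ and $d$, this hierarchy therefore needs exponentially many levels in $n$ to gain even a constant factor.
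\end{abstract}

\maketitle

\section{Introduction}

How many $n\times n$ alternating matrices over $\F_q$ can be chosen so that all their differences have rank at least $2d$? Delsarte and Goethals \cite{DG} gave a Singleton-like upper bound and showed that it is attained when $n$ is odd or $q$ is even. For $n$ even and $q$ odd the answer is not known in general. Santonastaso \cite{San} recently determined the largest \emph{additive} codes, which for even $n$ fall short of the bound by a factor $q^{d-1}$. For unrestricted codes, one would like to know what the standard upper bound techniques can achieve.

We consider three such techniques, in increasing order of strength and cost: the Ratio-type eigenvalue bound \cite{ACF,Fiol}, Delsarte's linear programming (LP) bound \cite{Del73}, and semidefinite programming (SDP) bounds that involve three or more codewords \cite{Sch05,GLV}. Abiad, Alfarano and Ravagnani \cite{AAR} proved that the Ratio-type bound returns the Singleton-like bound for $d=2,3,4$, and asked whether it is equivalent to Delsarte's LP for all $d$. Since then, Schmidt and Wei{\ss} \cite{SW} have computed the optimum of Delsarte's LP for most classical association schemes; for alternating forms it is the Singleton-like bound. Abiad, Khramova, Polak and Zullo \cite{AKPZ} proved the equivalence of the two methods for bilinear forms graphs, by exhibiting a polynomial that matches the known LP optimum, and for some Hamming parameters. They also found sum-rank-metric spaces in which a three-point SDP bound beats both.

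This note contains two main results. Theorem~\ref{thm:classical} states that the Ratio-type bound equals Delsarte's bound, at every minimum distance, in any distance-regular graph with classical parameters $(D,b,\alpha,\beta)$ such that $b\ge1$, $\alpha\ge0$ and $a_D\ge\theta_1$, where $\theta_1$ is the second largest eigenvalue. The proof does not require knowing either optimum. The theorem answers the question of \cite{AAR}, contains the bilinear forms case of \cite{AKPZ}, and applies equally to Grassmann graphs, half dual polar graphs and non-bipartite dual polar graphs.

Theorem~\ref{thm:sdp} carries the comparison beyond linear programming. For alternating codes it shows that the $(t+2)$-point bound of the block-diagonal SDP hierarchy is at least
$$\exp\left(-\frac{3(t+1)}{q^{\,n-2d+1}}\right)$$
times the Ratio-type bound. The eigenvalue bound is thus asymptotically as strong as any level $t$ with $t+1=o(q^{n-2d+1})$. Both results measure the strength of methods; we do not lower the Singleton-like bound itself.

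Section~\ref{sec:prelim} fixes the notation and recalls the two linear programs. Their equivalence is proved in Section~\ref{sec:lp}, and the semidefinite bounds are treated in Section~\ref{sec:sdp}. Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

We write $\R_k[x]$ for the space of real polynomials of degree at most $k$, and $I$ and $J$ for the identity and the all-ones matrix.

\subsection{Alternating Rank-Metric Codes}
Let $q$ be a prime power. A matrix over $\F_q$ is \textbf{alternating} if it is skew-symmetric with zero diagonal, and $\Alt_n(\F_q)$ is the space of such matrices of order $n$. Let $A_q(n,2d)$ be the largest size of a subset of $\Alt_n(\F_q)$ in which the difference of any two distinct elements has rank at least $2d$. We always assume $2\le d\le\lfloor n/2\rfloor$.

\begin{theorem}[\cite{DG}]\label{thm:DG}
We have
$$A_q(n,2d)\le U_q(n,2d):=q^{\frac{n(n-1)}{2\lfloor n/2\rfloor}\left(\lfloor n/2\rfloor-d+1\right)},$$
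with equality if $n$ is odd or $q$ is even.
\end{theorem}

We call $U_q(n,2d)$ the \textbf{Singleton-like bound}. The \textbf{alternating forms graph} $\Gamma(\Alt_n(\F_q))$ has vertex set $\Alt_n(\F_q)$, two matrices being adjacent when their difference has rank $2$. The distance between two vertices is half the rank of their difference.

\subsection{Algebraic Graph Theory Tools}
The \textbf{$k$-th power} $\Gamma^k$ of a graph $\Gamma$ joins distinct vertices at distance at most $k$. Its independence number is the \textbf{$k$-independence number} $\alpha_k(\Gamma)$. In particular, $A_q(n,2d)=\alpha_{d-1}(\Gamma(\Alt_n(\F_q)))$.

From now on, $\Gamma$ is a distance-regular graph with vertex set $V$, diameter $D\ge2$, adjacency matrix $A$ and intersection numbers $a_i,b_i,c_i$. We refer to \cite{BCN} for the facts below. Let $\theta_0>\dots>\theta_D$ be the eigenvalues of $A$, let $m_j$ be their multiplicities, and put $\mu_j=m_j/|V|$. For $\nu=(\nu_0,\dots,\nu_D)\in\R^{D+1}$ and a polynomial $p$ we write
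$$\nu(p)=\sum_{j=0}^D\nu_j\,p(\theta_j).$$
Every diagonal entry of $p(A)$ equals $\mu(p)$.

The \textbf{distance polynomials} $v_0,\dots,v_D$ are given by $v_{-1}=0$, $v_0=1$ and
\begin{equation}\label{eq:rec}
xv_l=b_{l-1}v_{l-1}+a_lv_l+c_{l+1}v_{l+1}\qquad(0\le l<D).
\end{equation}
The polynomial $v_l$ has degree $l$, and $v_l(A)$ is the $0/1$ matrix that records the pairs of vertices at distance $l$. Hence $\mu(v_l)=0$ for $l\ge1$. With $\delta_l=v_l(\theta_0)=b_0\cdots b_{l-1}/(c_1\cdots c_l)$, we have the orthogonality relation
\begin{equation}\label{eq:orth}
\sum_{l=0}^D\frac{v_l(\theta_i)v_l(\theta_j)}{\delta_l}=\begin{cases}1/\mu_j&\text{if }i=j,\\0&\text{otherwise.}\end{cases}
\end{equation}

For $b\ge1$ put $[i]=1+b+\dots+b^{i-1}$, and let $\qbin{m}{i}$ be the Gaussian binomial coefficient in base $b$. We will use the Pascal rule
\begin{equation}\label{eq:pascal}
\qbin{m}{i}-\qbin{m-1}{i}=b^{m-i}\qbin{m-1}{i-1}
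\end{equation}
and, for finite sequences, the inversion formula
\begin{equation}\label{eq:inv}
F_i=\sum_{u\ge i}\qbin{u}{i}G_u\ \text{ for all } i
\quad\Longleftrightarrow\quad
G_u=\sum_{i\ge u}(-1)^{i-u}b^{\binom{i-u}{2}}\qbin{i}{u}F_i\ \text{ for all } u.
\end{equation}

\begin{definition}
The graph $\Gamma$ has \textbf{classical parameters} $(D,b,\alpha,\beta)$ if
$$b_i=([D]-[i])(\beta-\alpha[i]),\qquad c_{i+1}=[i+1](1+\alpha[i])\qquad(0\le i<D).$$
\end{definition}

For $b\ge1$, the eigenvalues of such a graph, in decreasing order, are
\begin{equation}\label{eq:evs}
\theta_j=[D-j](\beta-\alpha[j])-[j]\qquad(0\le j\le D);
\end{equation}
see \cite[Section 8.4]{BCN}. By \cite[Theorem 9.5.6]{BCN}, the graph $\Gamma(\Alt_n(\F_q))$ is distance-regular with classical parameters
\begin{equation}\label{eq:altpar}
D=\lfloor n/2\rfloor,\quad b=q^2,\quad\alpha=b-1,\quad\beta=\gamma-1,\qquad\text{where }\gamma=q^{2\lceil n/2\rceil-1}.
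\end{equation}
In this notation $|V|=\gamma^D$ and $U_q(n,2d)=\gamma^{D-d+1}$.

\subsection{The Two Linear Programs}
Let $1\le k<D$. For a distance-regular graph, the Ratio-type bound \cite{ACF} reads
$$\alpha_k(\Gamma)\le|V|\,\frac{\mu(p)-\lambda(p)}{p(\theta_0)-\lambda(p)},\qquad\lambda(p)=\min_{j\ge1}p(\theta_j),$$
for any $p\in\R_k[x]$ with $p(\theta_0)>\lambda(p)$. Its best value $\RT_k(\Gamma)$ is the optimum of Fiol's program \cite{Fiol}, whose optimal solutions are the \textbf{minor polynomials}:
\begin{equation}\label{eq:RT}
\boxed{\begin{array}{ll}
\text{minimize}&|V|\,\mu(f)\\
\text{subject to}&f\in\R_k[x],\quad f(\theta_0)=1,\\
&f(\theta_j)\ge0,\quad j=1,\dots,D.
\end{array}}
\end{equation}

Delsarte's bound $\LP_k(\Gamma)$ is the maximum of $w_0+\dots+w_D$ over the nonnegative vectors $w$ with $w_0=1$, $w_1=\dots=w_k=0$ and $\sum_lw_lQ_j(l)\ge0$ for all $j$, where $Q_j(l)=m_jv_l(\theta_j)/\delta_l$; see \cite{Del73}. We make the invertible substitution $w_l=\nu(v_l)$. By Eq.~\eqref{eq:orth} we have $\sum_lw_lQ_j(l)=|V|\nu_j$, so the program becomes
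\begin{equation}\label{eq:LP}
\boxed{\begin{array}{ll}
\text{maximize}&|V|\,\nu_0\\
\text{subject to}&\nu_j\ge0,\quad j=0,\dots,D,\\
&\nu(p)=\mu(p),\quad p\in\R_k[x],\\
&\nu(v_l)\ge0,\quad l=k+1,\dots,D.
\end{array}}
\end{equation}
We call $\nu$ \textbf{admissible} if it satisfies the first two groups of constraints in~\eqref{eq:LP}. If $\nu$ is admissible and $f$ is feasible for~\eqref{eq:RT}, then
\begin{equation}\label{eq:gap}
\mu(f)-\nu_0=\sum_{j=1}^D\nu_jf(\theta_j)\ge0.
\end{equation}
By LP duality, $\RT_k(\Gamma)$ is the maximum of $|V|\nu_0$ over all admissible $\nu$. In particular, $\LP_k(\Gamma)\le\RT_k(\Gamma)$.

\section{Eigenvalue bounds for every minimum distance}\label{sec:lp}

To prove that the two bounds agree, we show that an admissible vector with largest $\nu_0$ automatically satisfies the last group of constraints in~\eqref{eq:LP}. We give a general criterion for this, verify it for classical parameters, and then specialize to $\Gamma(\Alt_n(\F_q))$.

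\subsection{A Criterion for Equality}
The \textbf{divided difference} of a polynomial $p$ on a nonempty finite set $\Omega\subseteq\R$ is
$$\Delta(p;\Omega)=\sum_{\xi\in\Omega}\frac{p(\xi)}{\prod_{\eta\in\Omega\setminus\{\xi\}}(\xi-\eta)}.$$
It vanishes when $\deg p<|\Omega|-1$, and for distinct $\xi,\eta\notin\Omega$ it satisfies
\begin{equation}\label{eq:dd}
\Delta(p;\Omega\cup\{\xi\})-\Delta(p;\Omega\cup\{\eta\})=(\xi-\eta)\,\Delta(p;\Omega\cup\{\xi,\eta\}).
\end{equation}

\begin{definition}
We say that $\Gamma$ has \textbf{nonnegative differences} if $\Delta(v_l;\Omega)\ge0$ for all $0\le l\le D$ and all sets $\Omega$ of eigenvalues with $\theta_0\in\Omega$.
\end{definition}

The proof of the next result uses the classical remainder formula for interpolatory quadrature. The numbers $\nu(v_l)$ play a role similar to that of the test functions of Boyvalenkov, Danev and Bumova \cite{BDB}.

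\begin{proposition}\label{prop:criterion}
If $\Gamma$ has nonnegative differences, then $\RT_k(\Gamma)=\LP_k(\Gamma)$ for all $1\le k<D$.
\end{proposition}

\begin{proof}
The feasible region of~\eqref{eq:RT} is a polyhedron in an affine space of dimension $k$, and the objective function has compact sublevel sets on it. The minimum is thus attained at a vertex, where $k$ of the inequalities are tight. Hence some optimal polynomial is a positive multiple of
$$g(x)=\prod_{\xi\in\Lambda}(x-\xi),\qquad\Lambda\subseteq\{\theta_1,\dots,\theta_D\},\quad|\Lambda|=k,$$
and $g(\theta_j)\ge0$ for all $j$. Let $\nu$ be admissible with $|V|\nu_0=\RT_k(\Gamma)$. By Eq.~\eqref{eq:gap}, we have $\nu_j=0$ unless $\theta_j\in\Lambda\cup\{\theta_0\}$, and $\nu_0g(\theta_0)=\mu(g)$.

Fix $l>k$ and write $v_l=gQ+R$ with $\deg R<k$. Since $\nu(R)=\mu(R)$ and $\mu(v_l)=0$, we obtain
\begin{equation}\label{eq:remainder}
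\nu(v_l)=\mu(g)Q(\theta_0)-\mu(gQ)=\sum_{j=1}^D\mu_j\,g(\theta_j)\big(Q(\theta_0)-Q(\theta_j)\big).
\end{equation}
For $\xi\notin\Lambda$ we have $\Delta(v_l;\Lambda\cup\{\xi\})=\Delta(gQ;\Lambda\cup\{\xi\})=Q(\xi)$. So, if $j\ge1$ and $\theta_j\notin\Lambda$, Eq.~\eqref{eq:dd} gives
$$Q(\theta_0)-Q(\theta_j)=(\theta_0-\theta_j)\,\Delta(v_l;\Lambda\cup\{\theta_0,\theta_j\})\ge0.$$
All terms in Eq.~\eqref{eq:remainder} are therefore nonnegative, and $\nu$ is feasible for~\eqref{eq:LP}.
\end{proof}

It suffices to test one set of each size. For $0\le r\le D$, let $\Omega_r$ consist of $\theta_0$ and the $r$ smallest eigenvalues.

\begin{lemma}\label{lem:lowest}
If $\Delta(v_l;\Omega_r)\ge0$ for all $0\le l,r\le D$, then $\Gamma$ has nonnegative differences.
\end{lemma}

\begin{proof}
Let $\Omega$ be a set of $r+1$ eigenvalues containing $\theta_0$. We use downward induction on $r$; for $r=D$ we have $\Omega=\Omega_D$. If $\Omega\ne\Omega_r$, then there are eigenvalues $\xi\in\Omega\setminus\{\theta_0\}$ and $\eta\notin\Omega$ with $\eta<\xi$. By Eq.~\eqref{eq:dd} and the induction hypothesis, replacing $\xi$ by $\eta$ does not increase $\Delta(v_l;\Omega)$. Finitely many such replacements lead to $\Omega_r$, so $\Delta(v_l;\Omega)\ge\Delta(v_l;\Omega_r)\ge0$.
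\end{proof}

\subsection{Graphs with Classical Parameters}
Let $\Gamma$ have classical parameters $(D,b,\alpha,\beta)$ with $b\ge1$ and $\alpha\ge0$. Define
$$Z_i=\sum_{l=0}^i\qbin{D-l}{D-i}v_l,\qquad\rho_i=1+\frac{\beta b^i}{1+\alpha[i]},\qquad N_i=\rho_0\rho_1\cdots\rho_{i-1}.$$
Applying Eq.~\eqref{eq:inv} to $F_i=Z_{D-i}$ and $G_u=v_{D-u}$, and using $\qbin{D-i}{D-l}\qbin{D}{i}=\qbin{D}{l}\qbin{l}{i}$, we find
\begin{equation}\label{eq:vZ}
v_l=\qbin{D}{l}\sum_{i=0}^ls_{l,i}\qbin{D}{i}^{-1}Z_i,\qquad\text{where }s_{l,i}=(-1)^{l-i}b^{\binom{l-i}{2}}\qbin{l}{i}.
\end{equation}
Identities of the following type are well known for the classical schemes; see \cite{DG,Del76}. We include a proof that uses only the intersection numbers.

\begin{lemma}\label{lem:Z}
For $0\le i\le D$ we have
$$Z_i(x)=\prod_{u=0}^{i-1}\frac{x-\theta_{D-u}}{c_{u+1}},\qquad Z_i(\theta_0)=\qbin{D}{i}N_i,\qquad\mu(Z_i)=\qbin{D}{i}.$$
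\end{lemma}

\begin{proof}
Let $i<D$, $r=D-i$ and $z_l=\qbin{D-l}{r}$. From Eq.~\eqref{eq:evs} we get
\begin{equation}\label{eq:diff}
\theta_0-\theta_r=[r](1+\alpha[i]+\beta b^i).
\end{equation}
By Eq.~\eqref{eq:rec} and $a_l=\theta_0-b_l-c_l$, for $0\le l\le i+1$ the coefficient of $v_l$ in $(x-\theta_r)Z_i$ is
$$(\theta_0-\theta_r)z_l-b_l(z_l-z_{l+1})+c_l(z_{l-1}-z_l),$$
where terms with a factor $c_0=0$ or $b_D=0$ are omitted. Eq.~\eqref{eq:pascal} yields
$$b_l(z_l-z_{l+1})=b^i(\beta-\alpha[l])[r]z_l,\qquad z_{l-1}-z_l=b^{i-l+1}\qbin{D-l}{r-1}.$$
Since $[r]z_l=[i-l+1]\qbin{D-l}{r-1}$, the coefficient equals
$$\qbin{D-l}{r-1}\Big([i-l+1](1+\alpha[i+l])+b^{i-l+1}[l](1+\alpha[l-1])\Big).$$
Now $[i-l+1]+b^{i-l+1}[l]=[i+1]$ and $[i-l+1][i+l]+b^{i-l+1}[l][l-1]=[i+1][i]$, so the second factor is $c_{i+1}$. Thus $(x-\theta_{D-i})Z_i=c_{i+1}Z_{i+1}$, which proves the first formula. The second follows from the first and Eq.~\eqref{eq:diff}. Finally, $\mu(Z_i)$ is the coefficient of $v_0$ in $Z_i$.
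\end{proof}

We are ready for the first main result.

\begin{theorem}\label{thm:classical}
Let $\Gamma$ be a distance-regular graph with classical parameters $(D,b,\alpha,\beta)$, where $b\ge1$ and $\alpha\ge0$. Then $\Gamma$ has nonnegative differences if and only if $a_D\ge\theta_1$. In this case
$$\RT_k(\Gamma)=\LP_k(\Gamma)\qquad\text{for all }1\le k<D.$$
\end{theorem}

\begin{proof}
From $a_D=\theta_0-c_D$ and Eq.~\eqref{eq:diff} with $r=1$ we obtain
\begin{equation}\label{eq:aD}
a_D-\theta_1=(1+\alpha[D-1])(\rho_{D-1}-[D]).
\end{equation}
By Lemma~\ref{lem:Z}, the polynomial $Z_i$ has degree $i$ and vanishes at the $i$ smallest eigenvalues. Put $\pi_r=\prod_{u<r}(\theta_0-\theta_{D-u})>0$. Then $\Delta(Z_i;\Omega_r)$ equals $0$ for $i<r$ and $Z_i(\theta_0)/\pi_r$ for $i\ge r$. Hence Eq.~\eqref{eq:vZ} gives
\begin{equation}\label{eq:tail}
\Delta(v_l;\Omega_r)=\frac1{\pi_r}\qbin{D}{l}\sum_{i=r}^ls_{l,i}N_i.
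\end{equation}
For $l=D$ and $r=D-1$ the sum is $N_{D-1}(\rho_{D-1}-[D])$. By Eq.~\eqref{eq:aD}, the condition $a_D\ge\theta_1$ is therefore necessary.

Conversely, assume $a_D\ge\theta_1$. The inequality $\rho_i\ge[i+1]$ is equivalent to
$$\beta\ge b^{1-i}[i](1+\alpha[i]),$$
and the right-hand side is nondecreasing in $i$. The inequality holds for $i=D-1$ by Eq.~\eqref{eq:aD}, and so it holds for all $i<D$. For $i<l$ we deduce that
$$\frac{|s_{l,i}|N_i}{|s_{l,i+1}|N_{i+1}}=\frac{b^{l-i-1}}{[l-i]}\cdot\frac{[i+1]}{\rho_i}\le1.$$
Read from $i=l$ downwards, the terms in Eq.~\eqref{eq:tail} start with a positive one, alternate in sign, and do not increase in absolute value. Their sum is thus nonnegative (it is empty if $r>l$). Lemma~\ref{lem:lowest} and Proposition~\ref{prop:criterion} complete the proof.
\end{proof}

\begin{corollary}\label{cor:families}
For every graph in Table~\ref{tab}, the Ratio-type bound and Delsarte's bound are equal for all $1\le k<D$.
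\end{corollary}

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.55}
\begin{tabular}{l|c|c|c|c}
Graph&$b$&$\alpha$&$\beta$&$\rho_{D-1}$\\\hline
Alternating or quadratic forms, $m=2D\pm1$&$q^2$&$q^2-1$&$q^m-1$&$q^m$\\
Half dual polar or Ustimenko, $m=2D\pm1$&$q^2$&$q^2+q$&$\frac{q^{m+1}-q}{q-1}$&$\frac{q^{m+2D-1}-1}{q^{2D-1}-1}$\\
Bilinear forms of size $D\times m$, $m\ge D$&$q$&$q-1$&$q^m-1$&$q^m$\\
Grassmann $J_q(D+m,D)$, $m\ge D$&$q$&$q$&$\frac{q^{m+1}-q}{q-1}$&$\frac{q^{m+D}-1}{q^{D}-1}$\\
Non-bipartite dual polar&$q$&$0$&$q^e\ge2$&$1+q^{e+D-1}$\\
Hamming $H(D,m)$, $m\ge D$&$1$&$0$&$m-1$&$m$\\
Johnson $J(m,D)$, $m\ge D^2$&$1$&$1$&$m-D$&$m/D$
\end{tabular}
\medskip
\caption{Graphs of diameter $D$ covered by Theorem~\ref{thm:classical}.}\label{tab}
\end{table}

\begin{proof}
The parameters can be found in \cite[Table 6.1]{BCN} and \cite{DKT}. By Eq.~\eqref{eq:aD} we need $\rho_{D-1}\ge[D]$. In the first five rows $\rho_{D-1}\ge2b^{D-1}>[D]$, and in the last two $\rho_{D-1}\ge D=[D]$.
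\end{proof}

\begin{remark}
By \cite{Sch79}, the optimum of~\eqref{eq:LP} is Schrijver's number $\vartheta'(\Gamma^k)$, and without the last group of constraints it is the Lov\'asz number $\vartheta(\Gamma^k)$. So these two numbers agree on all powers of the graphs in Table~\ref{tab}. The condition $a_D\ge\theta_1$ cannot simply be dropped. In Best's example from \cite{Sch79}, which is $\Gamma=H(6,2)$ with $k=3$, the two values are $4$ and $16/3$.
\end{remark}

\subsection{The Alternating Forms Graph}
We now solve the programs explicitly for $\Gamma(\Alt_n(\F_q))$. The value of $\LP_{d-1}$ below is due to Schmidt and Wei{\ss} \cite[Theorem 3.1(d)]{SW}, and the polynomial is the analogue of the one used in \cite[Theorem 3.2]{AKPZ}. We give a direct proof, since the optimal vector $\nu$ is needed in Section~\ref{sec:sdp}.

\begin{theorem}\label{thm:alt}
Let $\Gamma=\Gamma(\Alt_n(\F_q))$ and $2\le d\le D=\lfloor n/2\rfloor$. Then
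$$\RT_{d-1}(\Gamma)=\LP_{d-1}(\Gamma)=U_q(n,2d),$$
and the only minor polynomial is $\prod_{j=D-d+2}^{D}(x-\theta_j)/(\theta_0-\theta_j)$.
\end{theorem}

\begin{proof}
The first equality is part of Corollary~\ref{cor:families}. Put $k=d-1$. With the parameters in Eq.~\eqref{eq:altpar} we have $\theta_j=\gamma[D-j]-[D]$ and $c_{i+1}=b^i[i+1]$, so Lemma~\ref{lem:Z} gives
\begin{equation}\label{eq:Zalt}
Z_i(\theta_{D-u})=\gamma^i\qbin{u}{i}.
\end{equation}
The polynomial in the statement is $Z_k/Z_k(\theta_0)$. It is feasible for~\eqref{eq:RT}, with value $|V|\gamma^{-k}=U_q(n,2d)$.

Define $\nu$ by $\nu_0=\gamma^{-k}$, $\nu_1=\dots=\nu_{D-k}=0$ and
\begin{equation}\label{eq:nu}
\nu_{D-u}=\sum_{i=u}^{k-1}(-1)^{i-u}b^{\binom{i-u}{2}}\qbin{i}{u}\qbin{D}{i}(\gamma^{-i}-\gamma^{-k})\qquad(0\le u<k).
\end{equation}
By Eq.~\eqref{eq:inv}, we have $\sum_{u<k}\qbin{u}{i}\nu_{D-u}=\qbin{D}{i}(\gamma^{-i}-\gamma^{-k})$ for $i\le k$. Together with Eq.~\eqref{eq:Zalt}, this shows that
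\begin{equation}\label{eq:nuZ}
\nu(Z_i)=\qbin{D}{i}\max\{1,\gamma^{i-k}\}\qquad(0\le i\le D).
\end{equation}
Since $Z_0,\dots,Z_k$ span $\R_k[x]$, the functionals $\nu$ and $\mu$ agree on this space. In Eq.~\eqref{eq:nu}, the ratio of the $(i+1)$-th to the $i$-th term has absolute value at most
$$\frac{b^{i-u}[D-i]}{[i+1-u]\,\gamma}\le\frac{[D]}{\gamma}<1.$$
Consequently,
\begin{equation}\label{eq:nubound}
0<\nu_{D-u}\le\qbin{D}{u}\gamma^{-u}\qquad(0\le u<k).
\end{equation}
So $\nu$ is admissible, and $\RT_k(\Gamma)=|V|\gamma^{-k}$. By Eqs.~\eqref{eq:gap} and~\eqref{eq:nubound}, every optimal polynomial vanishes at the $k$ smallest eigenvalues, which proves uniqueness.
\end{proof}

\section{Semidefinite programming bounds}\label{sec:sdp}

Both linear programs only see pairs of codewords. In this section we compare the Ratio-type bound with semidefinite programs that see $t+2$ codewords at a time.

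\subsection{The Block-Diagonal Hierarchy}
Let $G$ be a graph with vertex set $V$. We work with real polynomials in variables $x_v$, $v\in V$, modulo the relations $x_v^2=x_v$. For disjoint $S,T\subseteq V$ put
$$x_S=\prod_{v\in S}x_v,\qquad\overline x_T=\prod_{v\in T}(1-x_v).$$

\begin{definition}\label{def:sdp}
For $t\ge0$, the \textbf{$(t+2)$-point bound} $\SDP_t(G)$ is the maximum of $\sum_vE(x_v)$ over all linear functionals $E$ on the polynomials of degree at most $t+2$ such that, for disjoint $S,T\subseteq V$:
\begin{enumerate}
\item[(i)] $E(1)=1$, and $E(x_S)=0$ if $|S|\le t+2$ and $S$ contains an edge of $G$;
\item[(ii)] $E(x_S\overline x_T)\ge0$ if $|S|+|T|\le t+2$;
\item[(iii)] $E(x_S\overline x_TL^2)\ge0$ if $|S|+|T|\le t$ and $\deg L\le1$.
\end{enumerate}
\end{definition}

Evaluation at the characteristic vector of an independent set is such a functional, so $\SDP_t(G)$ is an upper bound on the independence number. Up to the numbering of the levels, this is the block-diagonal hierarchy of Gvozdenovi\'c, Laurent and Vallentin \cite{GLV}, strengthened by the linear inequalities~(ii). That hierarchy is at least as strong as the one of Lov\'asz and Schrijver \cite{LS}, and $\SDP_1$ is at least as strong as Schrijver's three-point bound \cite{Sch05}; see \cite{GLV,Lau}.

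We build feasible functionals by multiplying pair correlations. Moments of this form are known in statistical physics as the Kirkwood superposition (see \cite{KLS}), and a related idea underlies the analysis of the Lov\'asz--Schrijver hierarchy on random graphs by Feige and Krauthgamer \cite{FK}. For our purpose it is essential that no constant factor is lost in front of the spectral parameter $\lambda$ below.

\begin{proposition}\label{prop:lift}
Let $\kappa\ge1$ and $\lambda>0$. Let $H=(h_{uv})$ be a symmetric matrix indexed by $V$, with entries in $[0,\kappa]$, that vanishes on the diagonal and on the edges of $G$. Suppose that all eigenvalues of $H-J$ lie in $[-\lambda,\lambda]$. Then for all $t\ge0$ we have
$$\SDP_t(G)\ge\frac{|V|}{\kappa^{t+1}(\lambda+2t+2)}.$$
\end{proposition}

\begin{proof}
For a nonnegative vector $p\in\R^V$, define a linear functional on all polynomials by
$$E_p(x_S)=\prod_{v\in S}p_v\prod_{\{u,v\}\subseteq S}h_{uv},$$
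where the second product is over the $2$-subsets of $S$. It satisfies~(i). For $a\in V$, let $p^a$ be the vector with entries $p^a_v=p_vh_{av}$. Checking on monomials, we see that
\begin{equation}\label{eq:cond}
E_p(x_aF)=p_a\,E_{p^a}(F|_{x_a=1})\qquad\text{for every polynomial }F.
\end{equation}

Let $P=1/(\lambda+2t+2)$ and $L=\ell_0+\sum_v\ell_vx_v$. Writing $z_v=p_v\ell_v$, we have
$$E_p(L^2)=E_p(L)^2+\sum_vp_v\ell_v^2+z^\top(H-J)z.$$
Hence, if all entries of $p$ are at most $P$, then
\begin{equation}\label{eq:var}
(1-\lambda P)\sum_vp_v\ell_v^2\ \le\ E_p(L^2)-E_p(L)^2\ \le\ 2\sum_vp_v\ell_v^2.
\end{equation}

We claim that, if $|T|=j\le t+1$ and all entries of $p$ are at most $P\kappa^{-j}$, then for every $L$ we have
\begin{equation}\label{eq:claim}
\big(1-(\lambda+2j)P\big)\sum_{v\notin T}p_v\ell_v^2\ \le\ E_p(\overline x_TL^2)\ \le\ E_p(L^2).
\end{equation}
Note that the left-hand side is nonnegative. For $j=0$ the claim follows from Eq.~\eqref{eq:var}. Assume that it holds for some $j\le t$. Let $|T|=j$ and $a\notin T$, and let the entries of $p$ be at most $P\kappa^{-j-1}$. The induction hypothesis then applies to both $p$ and $p^a$. By Eq.~\eqref{eq:cond},
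$$E_p(\overline x_{T\cup\{a\}}L^2)=E_p(\overline x_TL^2)-p_aE_{p^a}\big(\overline x_T(L|_{x_a=1})^2\big)\le E_p(L^2),$$
which is the upper estimate.

For the lower estimate we may assume that $\ell_v=0$ for all $v\in T\cup\{a\}$, since neither side depends on these coefficients. For every $s\in\R$ we have
\begin{equation}\label{eq:shift}
(1-x_a)L^2=(L+sx_a)^2-x_a(L+s)^2,
\end{equation}
as one checks at $x_a=0$ and $x_a=1$. Choose $s=-E_{p^a}(L)$. The induction hypothesis gives
$$E_p\big(\overline x_T(L+sx_a)^2\big)\ge\big(1-(\lambda+2j)P\big)\sum_vp_v\ell_v^2.$$
Using Eq.~\eqref{eq:cond}, the induction hypothesis for $p^a$, Eq.~\eqref{eq:var} and $p_a\kappa\le P$, we also get
$$E_p\big(x_a\overline x_T(L+s)^2\big)\le p_aE_{p^a}\big((L+s)^2\big)\le2p_a\sum_vp^a_v\ell_v^2\le2P\sum_vp_v\ell_v^2.$$
In view of Eq.~\eqref{eq:shift}, subtracting these two estimates proves the claim for $j+1$.

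Now let all entries of $p$ be equal to $P\kappa^{-t-1}$, and let $S,T$ be disjoint with $|S|+|T|\le t+1$. Applying Eq.~\eqref{eq:cond} once for each element of $S$, we obtain
$$E_p(x_S\overline x_TL^2)=E_p(x_S)\,E_{p'}\big(\overline x_T(L')^2\big),$$
where $\deg L'\le1$ and $p'_v=p_v\prod_{a\in S}h_{av}\le P\kappa^{-|T|}$. This is nonnegative by Eq.~\eqref{eq:claim}, so (iii) holds. Taking $L=x_v$ or $L=1-x_v$, for which $L^2=L$, we obtain~(ii) as well. Thus $E_p$ is feasible, with value $|V|P\kappa^{-t-1}$.
\end{proof}

\subsection{Application to Alternating Codes}
The matrix $H$ will come from the optimal solution of Delsarte's LP. The point is that, on the allowed distances, this solution is very close to the distance distribution of a random set of the same size.

\begin{lemma}\label{lem:H}
Let $n$ be even, $q\ge3$, $2\le d\le n/2$ and $\Gamma=\Gamma(\Alt_n(\F_q))$. Put $k=d-1$ and $\varepsilon=q^{-(n-2d+1)}$, and let $\nu$ be the vector from the proof of Theorem~\ref{thm:alt}. Then
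$$H=\sum_{l=d}^Dh_l\,v_l(A),\qquad h_l=\frac{\gamma^k\nu(v_l)}{\delta_l},$$
satisfies the assumptions of Proposition~\ref{prop:lift} for $G=\Gamma^k$, $\kappa=1+2\varepsilon$ and $\lambda=\gamma^k$.
\end{lemma}

\begin{proof}
The matrix $H$ is symmetric and vanishes on pairs at distance at most $k$. Here $b=q^2$ and $\gamma=q^{2D-1}$, so $\varepsilon=b^k/\gamma$. The numbers $b^i/\gamma$ with $0\le i<D$ are distinct odd powers of $1/q$, and therefore
\begin{equation}\label{eq:half}
\prod_{i=0}^{D-1}\left(1-\frac{b^i}{\gamma}\right)\prod_{i\ge1}(1-b^{-i})\ \ge\ 1-\sum_{i\ge1}q^{-i}\ \ge\ \frac12.
\end{equation}

We first estimate the entries. Fix $l$ with $k<l\le D$. By Eqs.~\eqref{eq:vZ}, \eqref{eq:Zalt} and~\eqref{eq:nuZ},
$$\gamma^k\nu(v_l)-\delta_l=\qbin{D}{l}\sum_{i=0}^{k-1}s_{l,i}(\gamma^k-\gamma^i)=\qbin{D}{l}(\gamma-1)\sum_{j=0}^{k-1}\gamma^j\sigma_j,$$
where $\sigma_j=s_{l,0}+\dots+s_{l,j}$. Induction on $j$, using Eq.~\eqref{eq:pascal}, shows that
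$$\sigma_j=(-1)^{l-j}b^{\binom{l-j}{2}}\qbin{l-1}{j}.$$
The terms $\gamma^j\sigma_j$ alternate in sign, and for $j\le k-2$ we have
$$\frac{|\sigma_j|}{\gamma|\sigma_{j+1}|}=\frac{b^{l-j-1}[j+1]}{\gamma\,[l-j-1]}\le\frac{b[j+1]}{\gamma}\le\frac{[D]}{\gamma}<1.$$
So their sum has absolute value at most $\gamma^{k-1}|\sigma_{k-1}|$. Moreover,
$$\delta_l=\qbin{D}{l}\gamma^l\prod_{i=0}^{l-1}\left(1-\frac{b^i}{\gamma}\right),\qquad\qbin{l-1}{k-1}\le\frac{b^{(k-1)(l-k)}}{\prod_{i\ge1}(1-b^{-i})}.$$
Combining these facts with Eq.~\eqref{eq:half}, we arrive at
$$|h_l-1|\le2\gamma^{k-l}\,b^{\binom{l-k+1}{2}+(k-1)(l-k)}=2\prod_{i=k}^{l-1}\frac{b^i}{\gamma}\le2\varepsilon.$$
As $\varepsilon\le1/3$, all entries of $H$ lie in $[0,1+2\varepsilon]$.

We turn to the eigenvalues. By Lemma~\ref{lem:Z} and Eq.~\eqref{eq:Zalt}, we have $\sum_u\qbin{u}{i}\mu_{D-u}=\qbin{D}{i}\gamma^{-i}$ for all $i$. Eq.~\eqref{eq:inv}, the $q$-binomial theorem and Eq.~\eqref{eq:half} then give
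$$\mu_{D-u}=\qbin{D}{u}\gamma^{-u}\prod_{i=0}^{D-u-1}\left(1-\frac{b^i}{\gamma}\right)\ge\frac12\qbin{D}{u}\gamma^{-u}.$$
By Eq.~\eqref{eq:nubound}, it follows that $0\le\nu_j\le2\mu_j$ for all $j\ge1$. By Eq.~\eqref{eq:orth}, the matrix
$$I+\gamma^{-k}H=\sum_{l=0}^D\frac{\nu(v_l)}{\delta_l}\,v_l(A)$$
acts as the scalar $\nu_j/\mu_j$ on the $\theta_j$-eigenspace of $A$. The matrix $\gamma^{-k}J$ acts as $\nu_0/\mu_0$ on the $\theta_0$-eigenspace and as $0$ on the others. Hence the eigenvalues of $\gamma^{-k}(H-J)$ are $-1$ and $\nu_j/\mu_j-1$ for $j\ge1$, and all of them lie in $[-1,1]$.
\end{proof}

Our second main result follows.

\begin{theorem}\label{thm:sdp}
Let $q$ be a prime power, $2\le d\le\lfloor n/2\rfloor$ and $\Gamma=\Gamma(\Alt_n(\F_q))$. For every $t\ge0$ we have
$$\exp\left(-\frac{3(t+1)}{q^{\,n-2d+1}}\right)\RT_{d-1}(\Gamma)\ \le\ \SDP_t(\Gamma^{d-1})\ \le\ \RT_{d-1}(\Gamma)=U_q(n,2d).$$
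\end{theorem}

\begin{proof}
Put $k=d-1$. We start with the upper bound, which is standard. Let $E$ be feasible with value $y$, let $Y=(E(x_ux_v))_{u,v}$, and let $f$ be the minor polynomial. The matrix $Y$ is positive semidefinite by~(iii), and so is $f(A)-J/|V|$. Off the diagonal, $f(A)$ vanishes on pairs at distance greater than $k$ and $Y$ vanishes on all other pairs. Thus
$$\mu(f)\,y=\operatorname{tr}(f(A)Y)\ge\frac{\operatorname{tr}(JY)}{|V|}\ge\frac{y^2}{|V|},$$
where the last step is~(iii) for $L=\sum_vx_v-y$. Hence $y\le\RT_k(\Gamma)$, which equals $U_q(n,2d)$ by Theorem~\ref{thm:alt}.

If $n$ is odd or $q$ is even, then $\SDP_t(\Gamma^k)\ge A_q(n,2d)=U_q(n,2d)$ by Theorem~\ref{thm:DG}. In the remaining case, Lemma~\ref{lem:H} and Proposition~\ref{prop:lift} give
$$\SDP_t(\Gamma^k)\ge\frac{|V|\gamma^{-k}}{(1+2\varepsilon)^{t+1}\big(1+2(t+1)\gamma^{-k}\big)}\ge U_q(n,2d)\exp\big(-2(t+1)(\varepsilon+\gamma^{-k})\big).$$
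Since $\gamma^{-k}\le q^{-(n-1)}\le\varepsilon/9$, the lower bound follows.
\end{proof}

\begin{remark}
For minimum rank distance $4$, Theorem~\ref{thm:sdp} says that the three-point bound is at least $(1-6q^{3-n})\,U_q(n,4)$. For any $d$, a level $t$ that certifies $A_q(n,2d)\le U_q(n,2d)/2$ must satisfy $t+1\ge\frac{\ln2}{3}\,q^{n-2d+1}$. The estimate is weakest for $2d=n$, where the factor is $\exp(-3(t+1)/q)$.
\end{remark}

\section{Concluding remarks}\label{sec:conclusion}

For alternating rank-metric codes, one polynomial, whose roots are the $d-1$ smallest eigenvalues of the graph, captures the full strength of Delsarte's LP. Up to a factor $1-o(1)$, it also captures the strength of the $(t+2)$-point bound as long as $t+1=o(q^{n-2d+1})$.

Several questions remain. For $n$ even and $q$ odd, we do not know whether the three-point bound is always exactly $U_q(n,2d)$, and Theorem~\ref{thm:sdp} does not cover the Lasserre hierarchy, in which squares of polynomials of higher degree are allowed. In particular, our results do not decide whether the Singleton-like bound is attained for these parameters. Theorem~\ref{thm:classical} does not apply to the bipartite dual polar graphs, where $a_D=0$, or to graphs with negative base, such as the Hermitian forms graphs. Since Proposition~\ref{prop:criterion} holds for every distance-regular graph, it would be of interest to find further families with nonnegative differences.

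\end{document}
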